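# Minimax Optimal Thompson Sampling for Nonstationary Bandits with Habituation and Recovery Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** In a reducing or gaining unknown efficacy (ROGUE) bandit, each of $K$ actions has a hidden state that responds to use and to rest. Li et al. (2025) proposed a Thompson sampling algorithm for this model, ROGUE-TS. They bounded its Bayesian regret over $T$ rounds by $\mathcal O(L_g^2K^{1/4}T^{3/4}\log^{1/4}T)$, where $L_g$ is the bi-Lipschitz constant of the mean reward. We ask for the correct order of this regret.

**Methodology/Results:** Under a subset of the same assumptions, we prove that the unchanged algorithm has regret $\mathcal O\big(L_g^{2/3}\sqrt{KT\log(e+K/L_g^{4/3})}\big)$ for every prior. A lower bound for all policies matches this up to a universal constant when $K\ge L_g^{4/3}$. For fixed $L_g$, the optimal rate is therefore $\sqrt{KT\log K}$, which exceeds the stationary rate $\sqrt{KT}$. The upper bound extends to generalized linear models with contracting dynamics and to clipped policies. For rewards that are only Lipschitz in $d$ parameters, we show that the optimal long-horizon rate is $K\sqrt{dT\log T}$.

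**Managerial implications:** In these regimes, replacing ROGUE-TS with another algorithm can improve the worst-case guarantee by at most a constant factor. The costs of learning and of forced exploration can be budgeted separately.

## 1. Introduction

A prompt that is sent often loses its effect, and a prompt that is withheld may regain it. The ROGUE bandit of Mintz et al. (2020) describes this behavior through a hidden state for each action, which evolves by known dynamics from an unknown starting point. Li et al. (2025) showed that Thompson sampling (TS) has sublinear regret in this model, with a bound that grows as $T^{3/4}$. Stationary bandits admit regret of order $\sqrt{KT}$. The difference could be due to the model, the algorithm, or the analysis. We show that the model accounts for a factor $\sqrt{\log K}$ and a power of $L_g$, and that the excess in $T$ comes from the analysis.

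### 1.1. Applications in micro-randomized trials

A micro-randomized trial (MRT) randomizes each participant many times, for instance among prompts to stand, prompts to walk, and no prompt. TS suits such trials because it is randomized, and its probabilities can be clipped to protect statistical power (Yao et al. 2021). The regret rate determines how long personalization takes. A $T^{3/4}$ bound certifies average regret $\varepsilon$ after order $\varepsilon^{-4}$ decision points, whereas a $\sqrt T$ bound needs order $\varepsilon^{-2}$.

### 1.2. Contributions

1. We improve Theorem 1 of Li et al. (2025) from $T^{3/4}\log^{1/4}T$ to $\sqrt T$, with no logarithm of $T$, and from $L_g^2$ to $L_g^{2/3}$ (Theorem 1). We need neither log-concavity nor smoothness of the likelihood.
2. We prove a lower bound that matches in $T$, $K$ and $L_g$ simultaneously when $K\ge L_g^{4/3}$ (Theorem 2). The factors $\sqrt{\log K}$ and $L_g^{2/3}$ are thus both necessary.
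3. The bi-Lipschitz condition forces each arm's parameter set to be one-dimensional, so we also treat models that violate it. We extend the upper bound to generalized linear models (Corollary 1) and determine the optimal rate for general Lipschitz rewards (Theorem 3). We also bound the regret of clipped policies (Corollary 2).

### 1.3. Literature review

#### 1.3.1. Bandits with habituation and recovery

Mintz et al. (2020) proved a gap-dependent logarithmic bound for an upper confidence bound policy. Pike-Burke and Grünewälder (2019) note that it corresponds to a worst-case rate of $\tilde{\mathcal O}(K^{1/3}T^{2/3})$. They obtain $\tilde{\mathcal O}(\sqrt{KT})$ in a different model, where the state is the observed time since the last pull and the prior is a smooth Gaussian process. He and Mintz (2024) add knapsack constraints to ROGUE bandits. The closest work is Li et al. (2025), whose model and algorithm we retain.

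#### 1.3.2. Bayesian analyses of Thompson sampling

In stationary bandits, TS has Bayesian regret $\mathcal O(\sqrt{KT})$ (Bubeck and Liu 2013). General tools already reach $\sqrt T$ up to logarithms in our setting. If past actions are treated as a context, the results of Neu et al. (2022) and Gouverneur et al. (2023) give $\mathcal O(K\sqrt{dT\log T})$ for $d$ parameters per arm and a Lipschitz log-likelihood. Inserting the least-squares confidence sets of Russo and Van Roy (2014) into the argument of Li et al. (2025) would lead to order $L_g^2\sqrt{KT\log T}$. Neither route gives the rate of Theorem 1.

Our proof uses the information ratio of Russo and Van Roy (2016) and borrows four further ideas:

- Power potentials, bounded through the Hellinger distance, come from Lattimore and Szepesvári (2019).
- Measuring information about a quantized parameter comes from Dong and Van Roy (2018) and Neu et al. (2022).
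- Tuning the exponent of the potential is familiar from adversarial bandits (Kwon and Perchet 2016).
- Our state estimator uses an implicit update, as in Kulis and Bartlett (2010).

The new step is to refine each arm's quantization as its pulls accumulate, centered at an estimator whose error the dynamics cannot amplify.

#### 1.3.3. Lower bounds

The stationary bound $\Omega(\sqrt{KT})$ of Auer et al. (2002) applies to ROGUE bandits, and we know of no stronger one for the regret studied here. Li, Wang, and Zhou (2019) show that logarithmic factors are necessary in linear contextual bandits. Agarwal et al. (2012) give a lower bound for general regressor classes that loses a factor $\sqrt{\log K}$. Both choose their contexts freely, whereas our instances must be generated by fixed nonexpansive dynamics. Like these works, we use change-of-measure arguments.

## 2. Problem setting and preliminaries

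### 2.1. ROGUE bandit setting

There are $K\ge2$ arms. Arm $a$ has a parameter $\theta_a\in\Theta$ and a state $x_{a,t}\in\mathcal X$, where $\Theta$ and $\mathcal X$ are compact convex subsets of Euclidean spaces. The unknown vector $z=(\theta_a,x_{a,1})_a$ is drawn from a known prior.

In round $t$, a policy $\Pi$ selects an arm $\pi_t$ using the history $H_t$ of earlier actions and rewards, together with independent randomization. It observes a reward $r_t$, and every state moves according to
$$x_{a,t+1}=h_a(x_{a,t},\mathbf 1[\pi_t=a]).$$
The mean reward of arm $a$ is $\mu_{a,t}=g(\theta_a,x_{a,t})$. The functions $g$ and $h_a$ are known. We write $n_{a,t}$ for the number of pulls of $a$ before round $t$, and $\mathbb E_t$ for expectation given $H_t$.

Let $\pi_t^*$ maximize $\mu_{a,t}$, with ties broken by a fixed rule. The Bayesian regret is
$$R_\Pi(T)=\mathbb E\sum_{t=1}^T(\mu_{\pi_t^*,t}-\mu_{\pi_t,t}).$$
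This is the quantity bounded by Li et al. (2025), whose Proposition 1 uses that $\pi_t^*$ and the TS action have the same conditional law. Pike-Burke and Grünewälder (2019) call it instantaneous regret.

**Remark 1.** The assumptions below permit no sublinear bound against an oracle that plans the whole horizon. Take two arms with $\mathcal X=[0,1]$, $g=x$, $h(x,1)=x$ and $h(x,0)=0$. Start one arm at $1/2$ and the other uniformly on $\{0,1\}$. Every policy earns at most $T/2$ in expectation, while that oracle earns $3T/4$.

### 2.2. Assumptions

**Assumption 1.** Given $z$, $H_t$ and $\pi_t=a$, the reward is drawn from the member of a known family of laws indexed by $(\theta_a,x_{a,t})$. It has mean $\mu_{a,t}$ and is sub-Gaussian with parameter $\sigma$.

**Assumption 2.** Each map $h_a(\cdot,u)$, $u\in\{0,1\}$, is 1-Lipschitz.

**Assumption 3.** For some $L_g\ge1$ and all $v,v'\in\Theta\times\mathcal X$,
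$$L_g^{-1}\|v-v'\|_2\le|g(v)-g(v')|\le L_g\|v-v'\|_2 .$$

All three are implied by the assumptions of Li et al. (2025). We set $C_g=\max g-\min g$ and $\bar\sigma=\max\{\sigma,C_g\}$. Our rates are expressed through
$$\Psi(K,M)=\min\{K,M\}\,\big(2+|\log(K/M)|\big).$$

## 3. Optimal regret in the ROGUE setting

This section states the main results and outlines the arguments. Complete proofs are in the Appendix.

### 3.1. Algorithm description

In each round, ROGUE-TS samples the parameters and current states from the exact posterior and plays the arm with the largest sampled mean. Li et al. (2025) use priors that are independent across arms, but our upper bounds allow any joint prior. For an arbitrary policy, define
$$p_{a,t}=\mathbb P(\pi_t=a\mid H_t),\qquad p^*_{a,t}=\mathbb P(\pi^*_t=a\mid H_t),\qquad d_t=\sum_a(p^*_{a,t}-p_{a,t})_+ .$$
Thus $d_t$ is the total variation distance between the two distributions. ROGUE-TS, using the same tie-breaking rule as $\pi^*_t$, has $d_t=0$.

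### 3.2. Regret analysis

**Theorem 1.** *Under Assumptions 1–3, for every prior and every $T$, ROGUE-TS satisfies*
$$R_\Pi(T)\le150\,\bar\sigma\sqrt{KT\,\Psi(K,L_g^{4/3})}.$$
*For $K\ge L_g^{4/3}$, the right side equals $150\,\bar\sigma L_g^{2/3}\sqrt{KT\,(2+\log(K/L_g^{4/3}))}$.*

We first isolate the structure that the proof needs.

**Definition 1.** A model has an *$(L,\zeta)$-index*, where $L\ge1$, if for each arm $a$ there are

- an increasing function $\lambda_a:\mathbb R\to\mathbb R$ with difference quotients in $[1/L,L]$,
- a real number $y_{a,1}$ determined by $z$, and
- 1-Lipschitz maps $\phi_{a,t}:\mathbb R\to\mathbb R$ determined by $\pi_1,\dots,\pi_t$,

such that the sequence $y_{a,t+1}=\phi_{a,t}(y_{a,t})$ satisfies $|\mu_{a,t}-\lambda_a(y_{a,t})|\le\zeta$ for all $t$.

**Lemma 1.** *Assumptions 2 and 3 give an $(L_g,0)$-index.*

For Proposition 1 and Lemmas 2 and 3, we shift and rescale rewards so that $\bar\sigma=1$ and $0\le g\le C_g\le1$. Rescaling the index by the same factor preserves $L$.

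Fix $q\in(0,1)$ and put $s=1-q$. A *label* at time $t$ is an integer-valued function $J$ of $(z,H_t)$. Its potential and expected potential drop are
$$\Phi_t(J)=\sum_j\mathbb P(J=j\mid H_t)^q,\qquad I_t(J)=\Phi_t(J)-\mathbb E_t\Phi_{t+1}(J).$$
When $\Phi_t(J)$ is finite, Jensen's inequality gives $I_t(J)\ge0$. The next result splits the regret by arm and charges each part to such a drop.

**Proposition 1.** *Under Assumption 1, for any policy there are $H_t$-measurable numbers $D_{a,t}\le p_{a,t}$ with*
$$\mathbb E_t[\mu_{\pi_t^*,t}-\mu_{\pi_t,t}]\le\sum_aD_{a,t}+C_gd_t .$$
*If a label $J$ satisfies $\Phi_t(J)<\infty$ and $|\mu_{a,t}-\mathbb E[\mu_{a,t}\mid H_t,J]|\le\varepsilon$ almost surely given $H_t$, then*
$$D_{a,t}\le p_{a,t}\,\varepsilon+\sqrt{\frac{5}{qs}\,p_{a,t}^{\,s}\,I_t(J)}. \tag{1}$$

A useful label must nearly determine the mean reward while having small potential. We obtain one by quantizing the error of a state estimator. The next two lemmas assume Assumption 1 and an $(L,1/\sqrt T)$-index. They concern one arm, whose subscript we omit, and hold for every policy.

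**Lemma 2.** *There are $H_t$-measurable estimates $\hat y_t$ with the following property. If $n\ge1$ and $\tau$ is the first round with $n_\tau=n$, then for all $v\ge1$,*
$$\mathbb P\big(\tau\le T,\ |y_\tau-\hat y_\tau|\ge vL/\sqrt n\big)\le2e^{-(v-1)^2/2}.$$

**Lemma 3.** *Let $n$ and $\tau$ be as in Lemma 2, and let $N\ge1$ be an integer. On $\{\tau\le T\}$, set $J=\lfloor N\sqrt{qn}\,(y_\tau-\hat y_\tau)/L\rfloor$. Then*
$$\mathbb E\big[\Phi_\tau(J)\mathbf 1[\tau\le T]\big]\le7N^s\,\mathbb P(\tau\le T)^s .$$

The cells of this label shrink as $n$ grows, but the bound on its potential does not increase. This is why no logarithm of $T$ appears.

**Proposition 2.** *Under Assumption 1, if the model has an $(L,\bar\sigma/\sqrt T)$-index, then every policy satisfies*
$$R_\Pi(T)\le150\,\bar\sigma\sqrt{KT\,\Psi(K,L^{4/3})}+C_g\sum_{t=1}^T\mathbb E\,d_t .$$

To prove this, we renew each arm's label whenever its pull count grows by a fixed factor, and we sum (1) with geometric weights. For $q\le1/2$, quantization costs order $L^2N^{-1}\sqrt{KT/q}$ and learning the labels costs order $\sqrt{K^qN^s}\sqrt{KT/q}$. When $K\ge L^{4/3}$, these balance at $N\approx L^{4/3}$ and $1/q\approx2+\log(K/N)$. Theorem 1 follows from Lemma 1 and Proposition 2 with $d_t=0$.

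### 3.3. Lower bound

**Theorem 2.** *There is a universal $c>0$ with the following property. For all $T\ge K\ge2$, $L_g\ge1$ and $\sigma>0$, there is a ROGUE bandit satisfying Assumptions 1–3, with $C_g\le\sigma$ and a prior that is independent across arms, on which every policy has*
$$R_\Pi(T)\ge c\,\sigma\min\Big\{T,\ \sqrt{KT\,\Psi\big(K,\min\{K,L_g^{4/3}\}\big)}\Big\}.$$
*The dynamics have the form $h(x,u)=\operatorname{proj}_{\mathcal X}(x+v-v'u)$ with $v,v'\ge0$. The rewards can be chosen Gaussian or two-valued.*

Together with the trivial bound $R_\Pi(T)\le C_gT$, the two theorems determine the minimax regret. For $T\ge K\ge L_g^{4/3}$, over models with $C_g\le\sigma$,
$$\sup_{\text{model, prior}}\ \inf_\Pi R_\Pi(T)\ \asymp\ \sigma\min\Big\{T,\ L_g^{2/3}\sqrt{KT\log\big(eK/L_g^{4/3}\big)}\Big\},$$
with universal constants, and ROGUE-TS attains this order.

In the hard instance, the mean reward has a gentle slope interrupted by one steep step. A few arms recover toward the step from unknown distances. Habituation limits how often any policy can collect the high reward, so low regret requires finding these arms and holding them below the top of the step. The gentle slope reveals little about their positions, and in a constant fraction of rounds some arm has climbed the step.

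## 4. Richer reward models and power constraints

### 4.1. Generalized linear models

Assumption 3 makes $g$ injective. It therefore fails for the additive model $g=Cx+D\theta$, with both $x$ and $\theta$ unknown, that Li et al. (2025) use for inference and experiments. Proposition 2 covers this model in any dimension when the dynamics contract.

**Corollary 1.** *Let Assumption 1 hold with $g(\theta,x)=\lambda(\alpha^\top\theta+\beta^\top x)$, where $\lambda$ has difference quotients in $[1/L,L]$ on the range of its argument. Let each $h_a(\cdot,u)$ be $L_h$-Lipschitz with $L_h<1$. Then the bound of Proposition 2 holds with an additional term $C_gt_0$, where*
$$t_0=\left\lceil\frac{\log\max\{1,\ L\|\beta\|_2\operatorname{diam}(\mathcal X)\sqrt T/\bar\sigma\}}{1-L_h}\right\rceil .$$

### 4.2. General Lipschitz rewards

**Theorem 3.**

*(a) Let Assumptions 1 and 2 hold, and let $g$ be $L_g$-Lipschitz. If $\Theta\times\mathcal X$ can be partitioned into $N$ Borel sets of diameter at most $\varepsilon/L_g$, then ROGUE-TS satisfies*
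$$R_\Pi(T)\le T\varepsilon+6\bar\sigma\sqrt{KT\,\Psi(K,N)}.$$

*(b) There are universal $c,C>0$ with the following property. For $K\ge2$, $d\ge4$ and $T\ge(CK^2d)^8$, there is a model as in (a), with $\Theta=[0,1]^d$, $\mathcal X$ the unit disk, $L_g=\bar\sigma=1$ and independent arms, on which every policy has*
$$R_\Pi(T)\ge cK\sqrt{dT\log T}.$$

On the class in (b), taking $\varepsilon=1/\sqrt T$ in (a) allows $\log N=\mathcal O(d\log T)$ and gives regret $\mathcal O(K\sqrt{dT\log T})$. Under a smoothness condition on the likelihood, this order was already available from Neu et al. (2022) and Gouverneur et al. (2023). Part (b) shows that it is optimal, including the logarithm. In particular, the rate of Theorem 1 is unattainable if Assumption 3 is weakened to Lipschitz continuity alone.

### 4.3. Clipping

Let $p_{\min}\le1/K$ and $p_{\max}=1-(K-1)p_{\min}$. The clipped algorithm of Li et al. (2025) plays a distribution that is nearest to $(p^*_{a,t})_a$ in $\ell_1$ among those with entries in $[p_{\min},p_{\max}]$.

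**Corollary 2.** *Under Assumptions 1–3, clipped ROGUE-TS satisfies*
$$R_\Pi(T)\le150\,\bar\sigma\sqrt{KT\,\Psi(K,L_g^{4/3})}+(1-p_{\max})C_gT .$$
*In the setting of Corollary 1, the same bound holds with $L$ in place of $L_g$ and with $C_gt_0$ added.*

## 5. Managerial implications

First, the guarantee improves without any change to the deployed algorithm. The estimator and labels appear only in the proof, so there is nothing new to tune.

Second, the shape of the response matters as well as the number of options. With a well-conditioned monotone response, worst-case regret grows as $\sqrt{K\log K}$ in the number of options. With an arbitrary Lipschitz response, it can grow linearly.

Third, Corollary 2 separates the cost of learning from the cost of statistical power. The second term dominates in long trials, so their regret bound is governed mainly by $p_{\min}$.

## 6. Extensions and limitations

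1. When $K<L_g^{4/3}$, our upper and lower bounds differ by a factor of order $\sqrt{2+\log(L_g^{4/3}/K)}$. We do not close this gap.
2. The constants are not optimized, and those in the lower bounds are very small. The bounds match when $C_g=\mathcal O(\sigma)$. We do not determine the rate for much smaller noise.
3. The upper bounds are Bayesian and assume a correct prior and known dynamics. Approximate sampling is covered only through the term $d_t$ in Proposition 2.

## 7. Conclusion

Under the assumptions for which it was introduced, ROGUE-TS has regret of order $\sqrt{KT\log K}$ for fixed $L_g$, and no policy has a better worst-case rate. When $K\ge L_g^{4/3}$, its dependence on $L_g$ is optimal as well. The same algorithm also attains the optimal long-horizon rate for general Lipschitz rewards.

## Appendix. Proofs of results in the text

### Proof of Lemma 1

The function $g$ is continuous and injective. A convex set of dimension at least two contains a circle, and a continuous real function on a circle takes equal values at some antipodal pair. Hence $\Theta\times\mathcal X$ is a segment or a point.

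Identify this set with a real interval by arclength, oriented so that $g$ increases, and let $y_{a,t}$ be the coordinate of $(\theta_a,x_{a,t})$. Extend $g$ to $\mathbb R$ with slope 1 to obtain $\lambda_a$. The map $(\theta,x)\mapsto(\theta,h_a(x,\mathbf 1[\pi_t=a]))$ is a 1-Lipschitz self-map of the interval. Precomposing it with projection onto the interval gives $\phi_{a,t}$. ∎

### Proof of Proposition 1

Condition on $H_t$ and omit $t$ from $\mu$, $p$, $p^*$, $\pi$, $\pi^*$ and $D$. Choose $\omega_a\in[0,1]$ with $\omega_ap_a^*=\min\{p_a,p_a^*\}$, and set
$$D_a=\omega_a\,\mathbb E_t\big[(\mu_a-\mathbb E_t\mu_a)\mathbf 1[\pi^*=a]\big]\le p_a .$$
Since $0\le\mu_a\le C_g$ and $\pi$ is conditionally independent of $z$,
$$\mathbb E_t\mu_{\pi^*}\le\sum_a\omega_a\mathbb E_t\big[\mu_a\mathbf 1[\pi^*=a]\big]+C_gd_t,\qquad \mathbb E_t\mu_\pi\ge\sum_a\omega_ap_a^*\,\mathbb E_t\mu_a .$$
Subtracting proves the first claim.

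For (1), we may assume $p_a>0$. For each $j$ with $u_j=\mathbb P(J=j\mid H_t)>0$, put
$$e_j=\mathbb E_t[\mu_a\mid J=j]-\mathbb E_t\mu_a,\qquad w_j=\omega_a\,\mathbb P(\pi^*=a,\ J=j\mid H_t).$$
Then $w_j\le u_j$ and $\sum_jw_j\le p_a$, so $\sum_jw_j^2u_j^{-q}\le\sum_jw_j^{1+s}\le p_a^{1+s}$. By Cauchy–Schwarz,
$$D_a\le p_a\varepsilon+\sum_jw_j|e_j|\le p_a\varepsilon+\Big(p_a^{\,s}\cdot p_a\sum_ju_j^qe_j^2\Big)^{1/2}. \tag{2}$$

Let $P_j$ be the law of the reward given $\pi=a$ and $J=j$. Put $P=\sum_ju_jP_j$, $f_j=dP_j/dP$ and $\mathsf h_j^2=\int(\sqrt{f_j}-1)^2dP$. Under both $P$ and $P_j$, the second moment of $r-\frac12$ is at most $5/4$. Since $e_j=\int(r-\frac12)(f_j-1)\,dP$ and $(\sqrt{f_j}+1)^2\le2f_j+2$, Cauchy–Schwarz gives
$$e_j^2\le\mathsf h_j^2\int(r-\tfrac12)^2(\sqrt{f_j}+1)^2dP\le5\,\mathsf h_j^2. \tag{3}$$

We next use the refined Young inequality of Kittaneh and Manasrah (2010):
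$$qf+s-f^q\ge\min\{q,s\}(\sqrt f-1)^2\qquad(f\ge0).$$
For $q\le\frac12$ it reads $2q\sqrt f+(1-2q)\ge f^q$, and for $q\ge\frac12$ it reads $(2q-1)f+2s\sqrt f\ge f^q$. Both follow from the weighted arithmetic–geometric mean inequality. Integrating gives $1-\int f_j^q\,dP\ge qs\,\mathsf h_j^2$.

If arm $a$ is played, the posterior probability of $J=j$ becomes $u_jf_j(r_t)$. If another arm is played, the expected potential does not increase, by Jensen's inequality. Therefore
$$I_t(J)\ge p_a\sum_ju_j^q\Big(1-\int f_j^q\,dP\Big)\ge\frac{qs}5\,p_a\sum_ju_j^qe_j^2,$$
where the last step uses (3). Substituting into (2) proves (1). ∎

### Proof of Lemma 2

Put $\zeta=1/\sqrt T$ and $\hat y_1=0$. If the arm is not pulled in round $t$, set $\hat y_{t+1}=\phi_t(\hat y_t)$. If it is pulled, set $\hat y_{t+1}=\phi_t(\tilde y)$, where $\tilde y$ solves
$$n_t(\tilde y-\hat y_t)+L(\lambda(\tilde y)-r_t)=0 .$$
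The left side is an increasing bijection of $\mathbb R$ in $\tilde y$, so the solution exists and is unique.

Let $W_t=n_t(\hat y_t-y_t)/L$. Without a pull, $|W_{t+1}|\le|W_t|$. With a pull, write $\xi_t=r_t-\mu_t$ and rearrange the defining equation as
$$\frac{n_t(\tilde y-y_t)}L+\big(\lambda(\tilde y)-\lambda(y_t)\big)=W_t+\xi_t+\big(\mu_t-\lambda(y_t)\big).$$
The two terms on the left have the same sign. Their sum therefore has absolute value at least $(n_t+1)|\tilde y-y_t|/L\ge|W_{t+1}|$. Hence $|W_{t+1}|\le|W_t+\xi_t|+\zeta$.

For $\gamma\ge0$ we have $\cosh(\gamma(|x|+\zeta))\le e^{\gamma\zeta}\cosh(\gamma x)$. By Assumption 1, the conditional mean of $\cosh(\gamma(W_t+\xi_t))$ is at most $e^{\gamma^2/2}\cosh(\gamma W_t)$. Thus
$$Z_t=\cosh(\gamma W_t)\exp\{-n_t(\gamma^2/2+\gamma\zeta)\}$$
is a nonnegative supermartingale for the filtration generated by $(z,H_t)$, and $Z_1=1$.

Take $\gamma=(v-1)/\sqrt n$. On the event in the lemma, $|W_\tau|\ge v\sqrt n$ and $n\zeta\le\sqrt n$, so $Z_\tau\ge\frac12e^{(v-1)^2/2}$. Optional stopping at $\min\{\tau,T\}$ and Markov's inequality finish the proof. ∎

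### Proof of Lemma 3

Let $E=\{\tau\le T\}$. Applying Hölder's inequality to each term of $\Phi_\tau$ gives
$$\mathbb E[\Phi_\tau(J)\mathbf 1_E]\le\mathbb P(E)^s\sum_j\mathbb P(J=j,\,E)^q .$$
Partition the integers into the blocks $\{iN,\dots,iN+N-1\}$ and $\{-iN-N,\dots,-iN-1\}$ for $i\ge0$. By concavity, a block $\mathcal B$ contributes at most $N^s\,\mathbb P(J\in\mathcal B,\,E)^q$ to the sum.

On either block with index $i$, we have $|y_\tau-\hat y_\tau|\ge iL/\sqrt{qn}$. For $i\ge3$, Lemma 2 with $v=i/\sqrt q$ gives $\mathbb P(J\in\mathcal B,\,E)^q\le2e^{-(i-1)^2/2}$. For $i\le2$, we bound the probability by 1. The sum is therefore at most
$$2N^s\Big(3+2\sum_{i\ge3}e^{-(i-1)^2/2}\Big)\le7N^s.\qquad∎$$

### Proof of Proposition 2 and Theorem 1

Normalize as in Section 3.2. Fix $q$ and $N$, and let $b=4^{1/s}$. For $k\ge0$, *stage $k$* of arm $a$ consists of the rounds $t\le T$ with $b^k\le n_{a,t}<b^{k+1}$. Let $\tau_{a,k}$ and $J_{a,k}$ be the time and label of Lemma 3 for $n=\lceil b^k\rceil$.

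Below, $\sum'$ ranges over pairs $(a,t)$ with $t\le T$ and $n_{a,t}\ge1$. Within such sums, $k$ is the current stage of arm $a$ and $I_{a,t}=I_t(J_{a,k})$.

**Step 1: First pulls and quantization.** Since $D_{a,t}\le p_{a,t}$, the pairs with $n_{a,t}=0$ contribute at most the expected number of first pulls. This is at most $\min\{K,T\}\le\sqrt{KT}$.

During stage $k$, the history and $J_{a,k}$ confine $y_{a,\tau_{a,k}}$ to an interval of length at most $L/(N\sqrt{qb^k})$. The maps $\phi_{a,t}$ are known and 1-Lipschitz, so the same holds for $y_{a,t}$. Hence (1) applies with
$$\varepsilon_{a,t}=\frac{L^2\sqrt b}{N\sqrt{q\,n_{a,t}}}+\frac2{\sqrt T}.$$
Moreover,
$$\mathbb E\sum\nolimits'\frac{p_{a,t}}{\sqrt{n_{a,t}}}=\mathbb E\sum\nolimits'\frac{\mathbf 1[\pi_t=a]}{\sqrt{n_{a,t}}}\le2\,\mathbb E\sum_a\sqrt{n_{a,T+1}}\le2\sqrt{KT}. \tag{4}$$
It follows that $\mathbb E\sum'p_{a,t}\varepsilon_{a,t}\le2L^2N^{-1}\sqrt{bKT/q}+2\sqrt T$.

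**Step 2: Learning the labels.** In stage $k$ we have $2^{-k}\le2n_{a,t}^{-s/2}$. Hölder's inequality and (4) give
$$\mathbb E\sum\nolimits'2^{-k}p_{a,t}^{\,s}\le2(KT)^q(2\sqrt{KT})^s\le4(KT)^{q+s/2}. \tag{5}$$

For fixed $(a,k)$, the drops $I_t(J_{a,k})$ are nonnegative, and their sum over $\tau_{a,k}\le t\le T$ telescopes in expectation. By Lemma 3, their expected sum over stage $k$ is at most $7N^s\,\mathbb P(\tau_{a,k}\le T)^s$.

At most $T/b^k$ arms reach stage $k$. With $B=(T/K)^{s/2}$, concavity gives
$$\sum_a\mathbb P(\tau_{a,k}\le T)^s\le K\min\{1,\ B^24^{-k}\}.$$
Since $\sum_{k\ge0}\min\{2^k,B^22^{-k}\}\le4B$, we obtain
$$\mathbb E\sum\nolimits'2^kI_{a,t}\le28N^sKB. \tag{6}$$

Apply Cauchy–Schwarz to the square-root terms in (1), using (5) and (6). Together with Step 1, this yields
$$R_\Pi(T)-C_g\sum_t\mathbb E\,d_t\le\sqrt{KT}+2\sqrt T+\frac{2L^2}N\sqrt{\frac{bKT}q}+\sqrt{\frac{560\,KT\,K^qN^s}{qs}}. \tag{7}$$

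**Step 3: Choice of parameters.** Put $M=L^{4/3}$, $m=\min\{K,M\}$ and $\ell=2+|\log(K/M)|$, so that $\Psi(K,M)=m\ell$. Let $N_0=L^2/\sqrt m\ge1$ and $N=\lceil\sqrt b\,N_0\rceil$. Then $N^s\le(2\sqrt b\,N_0)^s\le4N_0^s$.

- If $K\ge M$, take $q=1/\ell$. Then $K^qN_0^s=M(K/M)^{1/\ell}\le em$.
- If $K<M$, take $s=1/\ell$. Then $K^qN_0^s=K(M/K)^{3/(2\ell)}\le e^{3/2}m$.

In both cases, $q\ge1/\ell$ and $qs\ge1/(2\ell)$. The right side of (7) is therefore at most
$$\big(1+2+2+\sqrt{4480\,e^{3/2}}\big)\sqrt{KTm\ell}\le150\sqrt{KTm\ell}.$$
Undoing the normalization proves Proposition 2. Theorem 1 follows by Lemma 1, because $d_t=0$ for ROGUE-TS. ∎

### Proof of Theorem 2

By rescaling rewards and states together, we may take $\sigma=1$. Let $\Theta$ be a single point. All means will lie in $[-\frac12,\frac12]$, and rewards are either unit-variance Gaussian or $\{-1,1\}$-valued. In both families, the Kullback–Leibler (KL) divergence between the laws with means $\mu$ and $\mu'$ is at most $2(\mu-\mu')^2$. Put $M=L_g^{4/3}$ and $\Psi_0=\Psi(K,\min\{K,M\})$, and note that $\Psi_0\le2K$.

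**Case 1: $K<2^{42}$.** Take $\mathcal X=[-\frac12,\frac12]$, $g(x)=x$ and $h(x,u)=x$. Arm 1 has mean $\pm\Delta$ with equal probabilities, where $\Delta=1/(8\sqrt T)$. The other arms have mean 0. The two laws of the history have KL divergence at most $1/8$, so by Pinsker's inequality their total variation distance is at most $1/4$. Hence
$$R_\Pi(T)=\frac\Delta2\sum_t\big(\mathbb P_+(\pi_t\ne1)+\mathbb P_-(\pi_t=1)\big)\ge\frac3{64}\sqrt T .$$
This suffices because $\sqrt{K\Psi_0}\le2^{43}$.

**Case 2: $K\ge2^{42}$.** Set
$$m=\min\{M,2^{-42}K\},\qquad \ell=\log\frac K{2^{13}m}\ge20,\qquad w=\Big\lfloor\frac T{16m}\Big\rfloor,\qquad\delta=\Big\lfloor\frac K8\Big\rfloor,$$
$$\rho=2^{-7},\qquad\Delta=2^{-8}\min\{1,\sqrt{Km\ell/T}\},\qquad\eta=\frac\Delta{m^{3/2}w}.$$
Then $m\ge1$, $w\ge T/(32m)$ and $\eta T\le32\Delta/\sqrt m$.

Let $\mathcal X=[-2T,T]$ and $h(x,u)=\operatorname{proj}_{\mathcal X}(x+1-\delta u)$. Let $g$ be continuous with $g(0)=0$, slope $\Delta/w$ on $[0,w]$, and slope $\eta$ elsewhere. Its range has length at most $\Delta+3\eta T\le97\Delta\le\frac12$. The ratio of the two slopes is $m^{3/2}\le L_g^2$, so a change of units for the state makes $g$ satisfy Assumption 3. We keep the present units.

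Independently across arms, an arm is *dormant* with probability $1-\rho$, meaning that $x_{a,1}=-T$. Otherwise, $x_{a,1}$ is uniform on $\{-T+1,\dots,0\}$.

Put $U_{a,t}=t-1-\delta n_{a,t}$. A state rises by at most 1 per round. Thus, through round $T$, the upper boundary is never active, and a state that touches the lower boundary stays negative. For $t\le T$, this gives
$$x_{a,t}\ge x_{a,1}+U_{a,t},\quad\text{with equality whenever }x_{a,t}>0. \tag{8}$$

**Step 1: Few pulls occur at positive states.** Regret is nonnegative in every round, and $g(w)-g(0)=\Delta$. Therefore
$$R_\Pi(T)\ge\Delta\sum_t\Big(\mathbb P\big(\max_ax_{a,t}\ge w\big)-\mathbb P(x_{\pi_t,t}>0)\Big). \tag{9}$$
A dormant arm is never positive. By (8), any other arm can be positive only while $\delta n_{a,t}<T$. It is thus pulled at a positive state at most $\lceil T/\delta\rceil\le17T/K$ times. Hence $\sum_t\mathbb P(x_{\pi_t,t}>0)\le17\rho T$.

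**Step 2: Reduction to single arms.** Call arm $a$ *flagged* in round $t$ if $\mathbb P(x_{a,t}\ge w\mid H_t)\ge1/K$, and let $F_t$ count the flagged arms. The likelihood of a history factorizes over arms, so the posterior is a product measure. Consequently,
$$\mathbb P\big(\max_ax_{a,t}\ge w\mid H_t\big)\ge1-e^{-F_t/K}\ge(1-e^{-1})F_t/K .$$
We will show that $\mathbb E\sum_tF_t\ge KT/2$. Then (9) gives
$$R_\Pi(T)\ge\Delta T\Big(\frac{1-e^{-1}}2-\frac{17}{128}\Big)\ge\frac{\Delta T}6 .$$
This proves the theorem, since $m\ell\ge\Psi_0/2$ if $m=M$, and $m\ell\ge2^{-42}K\ge2^{-43}\Psi_0$ otherwise.

**Step 3: A sufficient condition for a flag.** Fix an arm $a$ and a level $i\in\{2w,\dots,T-1\}$. Let $\tau_i$ be the first round $t\le T$ with $U_{a,t}=i$, or $\infty$ if there is none, and put $\nu_i=\min\{\tau_i,T\}$.

The process $U_{a,t}$ is integer-valued, starts at 0, and rises by at most 1 per round. Hence $U_{a,t}<i$ for $t<\nu_i$, and the finite times $\tau_i$ are distinct. Since $U_{a,T}=T-1-\delta n_{a,T}$, at most $\delta n_{a,T}$ levels have $\tau_i=\infty$.

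Let $S_i=\{w-i,\dots,2w-1-i\}$, a set of $w$ possible non-dormant initial states. By (8), if $x_{a,1}\in S_i$ and $\tau_i\le T$, then $x_{a,\tau_i}\ge w$.

Let $\Lambda_i(x)$ be the likelihood ratio of initial state $x$ to initial state $-T$, computed from the rewards of arm $a$ before round $\nu_i$. Let $\bar\Lambda_i$ be its average over $S_i$. Let $Q_i$ be the posterior probability, given $H_{\nu_i}$, that arm $a$ is dormant. Bayes' rule gives
$$\mathbb P(x_{a,1}\in S_i\mid H_{\nu_i})=\frac{\rho w}{(1-\rho)T}\,Q_i\bar\Lambda_i\ge\frac{Q_i\bar\Lambda_i}{2^{12}m}.$$
Thus arm $a$ is flagged in round $\tau_i$ whenever
$$\tau_i\le T,\qquad Q_i\ge\tfrac12,\qquad\bar\Lambda_i\ge e^{-\ell}. \tag{10}$$

**Step 4: Condition (10) usually holds.** Since $\mathbb E[1-Q_i]=\rho$, we have $\mathbb P(Q_i<\frac12)\le2\rho$.

Let $\mathbb P_0$ and $\mathbb E_0$ denote conditioning on arm $a$ being dormant. Then
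$$\mathbb P(\bar\Lambda_i<e^{-\ell})\le\rho+(1-\rho)\,\mathbb P_0(\bar\Lambda_i<e^{-\ell}).$$
Because $\mathbb E_0\bar\Lambda_i=1$, we have $\mathbb E_0(\log\bar\Lambda_i)_+\le1$. Markov's and Jensen's inequalities give
$$\ell\,\mathbb P_0(\bar\Lambda_i<e^{-\ell})\le1+\mathbb E_0[-\log\bar\Lambda_i]\le1+\max_{x\in S_i}\mathbb E_0[-\log\Lambda_i(x)]. \tag{11}$$

Fix $x\in S_i$. Under the same actions, the trajectories from $x$ and from $-T$ stay within distance $T$, and the second stays negative. Their mean rewards differ by at most $\eta T$, plus a further $\Delta$ if the first is positive. By (8), the first can be positive before $\nu_i$ only if $i-2w<U_{a,t}<i$. The chain rule for KL divergence now yields
$$\mathbb E_0[-\log\Lambda_i(x)]\le\mathbb E_0\sum_{t\le T}\mathbf 1[\pi_t=a]\Big(4\eta^2T^2+4\Delta^2\,\mathbf 1[i-2w<U_{a,t}<i]\Big).$$
Each round satisfies the last indicator for at most $2w$ levels. Summed over $i$, the right side is therefore at most
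$$(4\eta^2T^3+8\Delta^2w)\,\mathbb E_0n_{a,T+1}\le\frac{4097\,\Delta^2T}m\,\mathbb E_0n_{a,T+1}\le0.07\,K\ell\;\mathbb E_0n_{a,T+1}.$$

Now $(1-\rho)\mathbb E_0n_{a,T+1}\le\mathbb En_{a,T+1}$, and the latter quantities sum to $T$ over arms. By (11), the sum of $(1-\rho)\mathbb P_0(\bar\Lambda_i<e^{-\ell})$ over all arms and levels is at most $KT/\ell+0.07KT\le KT/8$.

There are $K(T-2w)$ pairs of an arm and a level. Subtracting the expected number that fail (10) gives
$$\mathbb E\sum_tF_t\ge K(T-2w)-\delta T-3\rho KT-\frac{KT}8\ge\frac{KT}2.\qquad∎$$

### Proof of Corollary 1

Let $\bar x_{a,t}$ be the trajectory from an arbitrary known point of $\mathcal X$ under the actions played. Put $y_{a,t}=\alpha^\top\theta_a+\beta^\top\bar x_{a,t}$, which evolves by known translations. Extend $\lambda$ to $\mathbb R$ with slope 1. For $t>t_0$,
$$|\mu_{a,t}-\lambda(y_{a,t})|\le L\|\beta\|_2\operatorname{diam}(\mathcal X)\,e^{-(1-L_h)t_0}\le\bar\sigma/\sqrt T .$$
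The first $t_0$ rounds cost at most $C_gt_0$. Given $H_{t_0+1}$, any remaining rounds form a ROGUE bandit with horizon at most $T$, the posterior as its prior, and an $(L,\bar\sigma/\sqrt T)$-index. Apply Proposition 2 to these rounds. ∎

### Proof of Theorem 3

**(a)** Normalize as in Section 3.2, and let $J_a$ be the cell containing $(\theta_a,x_{a,1})$. By Assumption 2, (1) applies with this label and accuracy $\varepsilon$ in every round. Telescoping gives $\mathbb E\sum_tI_t(J_a)\le N^s$, and concavity gives $\sum_ap_{a,t}^{\,s}\le K^q$. By Cauchy–Schwarz,
$$R_\Pi(T)\le T\varepsilon+\sqrt{5KT\,K^qN^s/(qs)} .$$
Let $\ell=2+|\log(K/N)|$. Take $q=1/\ell$ if $K\ge N$, and $s=1/\ell$ otherwise. Then $K^qN^s/(qs)\le2e\,\Psi(K,N)$, and $\sqrt{10e}\le6$.

**(b)** Use either reward family from the proof of Theorem 2. Throughout, $C$ is a sufficiently large universal constant. Choose a prime $P\in[T^{1/4},2T^{1/4}]$ and a set $S\subset\mathbb F_P$ with density $\rho\in[1/(128K),1/(64K)]$. Put $\Delta=(K/64)\sqrt{d\log T/T}$, so that $\Delta\le1/P$.

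**Step 1: The instance.** All states start at a known point of the unit circle and rotate by $2\pi/P$ in each round. The state therefore encodes $t\bmod P$. Arm 1 has $\theta_1=(1,\dots,1)$ and mean $\Delta/2$.

For $a\ge2$, the vectors $P\theta_a$ are independent and uniform on $\{0,\dots,P-1\}^d$. Read $P\theta_a$ as the coefficients of a polynomial $f_a$ over $\mathbb F_P$. Its values at distinct points are uniform and $d$-wise independent. Arm $a$ is *good* in round $t$ if $f_a(t)\in S$, and then has mean $\Delta$. Otherwise it is *bad* and has mean 0.

These rules define $g$ on a finite $1/P$-separated set, where it is 1-Lipschitz. Extend it to a 1-Lipschitz function on $\Theta\times\mathcal X$ with values in $[0,\Delta]$.

Let $G_a$ and $B_a$ count the good and bad pulls of arm $a$. Then
$$R_\Pi(T)=\frac\Delta2\Big(T\big(1-(1-\rho)^{K-1}\big)-\sum_{a\ge2}\mathbb E[G_a-B_a]\Big).$$
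The first term in parentheses is at least $0.9(K-1)\rho T$, and $(K-1)\rho\ge1/256$. It suffices to prove $\mathbb E[G_a-B_a]\le0.6\rho T$ for each $a\ge2$.

**Step 2: Reduction to one event.** Let $n_0=\lceil16\rho T\rceil$ and $\ell=2\rho n_0\le34\rho^2T\le0.27\rho T$. Let $F$ be the event that at least $\ell$ of the first $n_0$ pulls of $a$ are good, counting all pulls if there are fewer than $n_0$. Let $\Gamma$ be the number of rounds in which $a$ is good.

Outside $F$, either $a$ has at most $n_0$ pulls and $G_a\le\ell$, or $B_a\ge n_0-\ell\ge8\rho T$. Hence
$$G_a-B_a\le\ell+(\Gamma-8\rho T)_++\Gamma\mathbf 1_F\le\ell+\frac{\Gamma^2}{32\rho T}+\Gamma\mathbf 1_F .$$
Each residue modulo $P$ occurs in at most $2T/P$ rounds. Pairwise independence gives $\mathbb E\Gamma^2\le\rho^2T^2+2\rho T^2/P\le2\rho^2T^2$. Therefore
$$\mathbb E[G_a-B_a]\le\rho T\big(0.27+\tfrac1{16}+\sqrt{2\,\mathbb P(F)}\big),$$
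and it remains to show that $\mathbb P(F)\le1/32$.

**Step 3: Change of measure.** Let $\mathbb P_0$ be the law under which arm $a$ always has mean 0, while the prior and the definition of a good round are unchanged. Under $\mathbb P_0$, the actions are independent of $f_a$.

We use Lemma 2.3 of Bellare and Rompel (1994). It states that if $k\ge4$ is even and $Y$ is a sum of $k$-wise independent $[0,1]$-valued variables, then for $A>0$,
$$\mathbb P(|Y-\mathbb EY|\ge A)\le8\big((k\,\mathbb EY+k^2)/A^2\big)^{k/2}.$$

Condition on the actions, and let $Y$ be $P/(2T)$ times the number of good pulls among the first $n_0$. Grouping pulls by residue writes $Y$ as such a sum, with $k=2\lfloor d/2\rfloor\ge4d/5$. Its mean is at most $A=\rho n_0P/(2T)$, and $F$ is the event $Y\ge2A$. Also, $A\ge8\rho^2P\ge2d\sqrt P$. Thus
$$\mathbb P_0(F)\le8(2k/A)^{k/2}\le8P^{-k/4}\le T^{-d/40}.$$

The event $F$ is determined by $z$ and the history stopped at the $\lceil\ell\rceil$-th good pull of $a$, or at the horizon if there is no such pull. The KL divergence of $\mathbb P$ from $\mathbb P_0$ on these data is at most $2\Delta^2\lceil\ell\rceil\le2^{-12}d\log T$. The data-processing inequality gives
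$$\mathbb P(F)\,\frac{d\log T}{40}\le2^{-12}d\log T+\log2 .$$
For $C$ large, this implies $\mathbb P(F)\le1/32$. ∎

### Proof of Corollary 2

The distribution with entries $(1-Kp_{\min})p^*_{a,t}+p_{\min}$ satisfies the clipping constraints. Its total variation distance from $(p^*_{a,t})_a$ is at most $Kp_{\min}(1-1/K)=1-p_{\max}$. A nearest feasible distribution therefore has $d_t\le1-p_{\max}$. Apply Lemma 1 and Proposition 2 for the first claim, and Corollary 1 for the second. ∎
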